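# Accelerated forward-backward methods with observed errors: optimal additive guarantees at a fixed step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact accelerated proximal methods are tuned for error levels fixed before each subproblem is solved. We ask what can be guaranteed when the errors are only observed afterwards. We use the primal-dual criterion of Barré, Taylor and Bach, at a fixed step size and in unrestricted dimension. We consider additive guarantees, in which each call contributes a progress determined by its own errors.

Over an explicit range of errors, and up to universal constants, we determine all such guarantees for deterministic and randomized methods. This covers convex objectives with relative and absolute errors, and linear rates for strongly convex objectives with relative errors. The maximal guarantees form a one-parameter family. In particular, the bounds known for prescribed relative errors cannot hold for observed ones.

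We also give matching upper and lower bounds when relative errors follow a known random process that does not depend on the queries. The worst-case cost of not knowing them in advance is then logarithmic.

## 1 Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^d}\ \{F(x)\equiv f(x)+g(x)\},$$
with $f$ convex and $L$-smooth, and $g$ closed, proper and $\mu$-strongly convex for some $\mu\ge0$. Forward-backward steps of size $\lambda$ are approximated by an inner solver.

Barré, Taylor and Bach [2] describe the accuracy of the $k$th step by an effective step size $\eta_k\le\lambda$, which accounts for a relative error, and by an absolute error $\xi_k$. When $\mu=0$ and $\xi_k=0$, their method satisfies
$$F(x_N)-F_\star\le\frac{2\|x_0-x_\star\|^2}{\big(\sum_{k<N}\sqrt{\eta_k}\big)^2}.\tag{1}$$
However, $\eta_k$ is needed to form the $k$th query. Likewise, limiting the accumulation of absolute errors requires reducing the momentum beforehand.

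An inner solver with a fixed budget delivers an accuracy that is known only once it stops. One would like an outer method that makes the best use of whatever accuracy it receives. We show that no such method exists, and we determine what is possible instead.

Suppose that accuracy $\varepsilon$ is sought from distance $R$. Call a function $w$ *attainable* if some method reaches this accuracy as soon as $\sum_kw(\eta_k,\xi_k)\ge1$, however the errors depend on the queries. Over the range of errors specified in Section 2.2, the attainable functions are, up to universal constants, exactly those dominated by
$$w_\theta(\eta,\xi)=\min\Big\{\theta,\ \frac{\eta\varepsilon}{\theta R^2}\Big\}\,\mathbf 1\{\xi\le\theta\varepsilon/12\}$$
for a *single* $\theta\in(0,1]$. Every guarantee of this form therefore commits to one accuracy level. Better answers earn no more than $\theta$, and answers above the absolute tolerance earn nothing.

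**Relation to previous works.** Our error criterion and potential function are those of [2], which builds on [13, 9]. Accelerated methods with absolute errors were analyzed in [12, 16]. Devolder, Glineur and Nesterov [4] proved that a constant error must accumulate in fast methods, and slower schemes that limit this effect appear in [5, 1]. Error schedules and total costs are studied in [14, 8, 11]. These works tune the method to errors that are given or chosen in advance.

Step sizes revealed after the query also occur in higher-order methods. There, the search of [9] was removed in [7, 3] by exploiting a relation between step size and displacement. The damping in Section 3 is due to Carmon, Hausler, Jambulapati, Jin and Sidford [3]. Our upper bounds combine it with [2] and with the slowing down of [5].

The main contribution is the converse. Known lower bounds concern prescribed errors [4], prescribed exact proximal steps [6], or gradient errors without a certificate [15]. We use maxima of shifted affine functions, as in [10], and random directions, as in [17]. The new ingredient is an oracle that measures how far each query extrapolates and discloses information accordingly.

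**Paper organization and contribution.** Section 2 sets up the model and Section 3 analyzes a damped method. Section 4 characterizes the attainable guarantees, including linear rates under relative errors. Section 5 treats random relative errors, and Section 6 lists what remains open.

**Notations.** We write $x_\star$ for a minimizer of $F$ and $F_\star=F(x_\star)$. We set $g_\mu=g-\frac\mu2\|\cdot\|^2$, denote its Fenchel conjugate by $g_\mu^*$, and let $\mathrm{prox}_{\eta g}(y)=\operatorname{argmin}_u\{\eta g(u)+\frac12\|u-y\|^2\}$.

## 2 Background results

### 2.1 Approximate forward-backward steps

Fix $\sigma\in[0,1)$ and $\lambda>0$ with $\lambda L\le1-\sigma^2$. For a pair $(x,v)$, let
$$\mathrm{gap}(x,v)=g_\mu(x)+g_\mu^*(v-\mu x)-\langle x,v-\mu x\rangle\ge0 .$$
This quantity vanishes when $v\in\partial g(x)$. It is at most $g_\mu(x)-\ell(x)$ for every affine minorant $\ell$ of $g_\mu$ with slope $v-\mu x$.

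**Definition 2.1.** Let $\eta\in(0,\lambda]$ and $\xi\ge0$. A pair $(x,v)$ is an *answer of quality $(\eta,\xi)$* to the query $y$ if, with $G=v+f'(y)$,
$$\frac{1-\sigma^2}{2\lambda}\|x-y\|^2+\langle G,x-y\rangle+\frac\eta2\|G\|^2+(1+\lambda\mu)\,\mathrm{gap}(x,v)\le\frac\xi2.\tag{Q}$$

With $\eta=(1-\zeta^2)\lambda$, this is the criterion of [2], namely
$$\|x-y+\lambda G\|^2+2\lambda(1+\lambda\mu)\,\mathrm{gap}(x,v)\le\sigma^2\|x-y\|^2+\zeta^2\lambda^2\|G\|^2+\lambda\xi .$$
Condition (Q) is preserved when $\eta$ decreases and when $\xi$ or $\sigma$ increases. If $f=0$, the pair $x=\mathrm{prox}_{\eta g}(y)$, $v=(y-x)/\eta$ has quality $(\eta,0)$.

**Lemma 2.2.** *An answer of quality $(\eta,\xi)$ satisfies, for all $u$,*
$$F(u)\ge F(x)+\langle G,u-y\rangle+\frac\eta2\|G\|^2+\frac\mu2\|u-x\|^2-\frac\xi2 .$$

*Proof.* The definition of the gap gives
$$g(u)\ge g(x)+\langle v,u-x\rangle+\tfrac\mu2\|u-x\|^2-\mathrm{gap}(x,v).$$
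Convexity and smoothness give $f(u)\ge f(x)+\langle f'(y),u-x\rangle-\frac L2\|x-y\|^2$. Add the two inequalities and apply (Q). ∎

### 2.2 Guarantees under observed errors

We treat two settings together. Each has a scale $\chi$ and a set $\mathcal Q$ of qualities, and we write
$$q=\chi\eta,\qquad\bar q=\chi\lambda .$$

- **Setting (C).** Here $\mu=0$, numbers $R,\varepsilon>0$ are given, and $\|x_0-x_\star\|\le R$. We set $\chi=\varepsilon/R^2$ and $\mathcal Q=[\bar q\lambda,\lambda]\times[0,\varepsilon/12]$.
- **Setting (S).** Here $\mu>0$. We set $\chi=\mu$ and $\mathcal Q=[\bar q\lambda,\lambda]\times\{0\}$, and read $\xi/\varepsilon$ as $0$.

We assume $\bar q\le10^{-4}$ throughout. With exact steps, accelerated methods work on the time scale $\bar q^{-1/2}$ and unaccelerated ones on the scale $\bar q^{-1}$. The range of $\eta$ allows every relative error with $\zeta^2\le1-\bar q$, and it implies $q\ge\bar q^2$.

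At each call, a *method* submits a query. An *oracle* returns an answer and a quality $(\eta_k,\xi_k)\in\mathcal Q$ for which (Q) holds. The oracle may depend on the instance and on all queries so far. The method is any measurable, possibly randomized, rule that knows the parameters above. Its output after $N$ calls is $\hat x_N$. The dimension is unrestricted.

**Definition 2.3.** For $w:\mathcal Q\to[0,1]$, let $N_t$ be the first $N$ with $\sum_{k<N}w(\eta_k,\xi_k)\ge t$. We call $w$ *attainable* if some method has the following property for every instance and every oracle.

- In (C), the event $\{N_1<\infty,\ F(\hat x_{N_1})-F_\star>\varepsilon\}$ has probability at most $1/2$.
- In (S), for each $t>0$, the event $\{N_t<\infty,\ \|\hat x_{N_t}-x_\star\|>Ke^{-t}\|x_0-x_\star\|\}$ has probability at most $1/2$. The constant $K$ does not depend on $t$, the instance or the oracle.

For example, a bound of the form (1) corresponds to $w$ proportional to $\sqrt q$. For $\theta\in(0,1]$, define
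$$w_\theta(\eta,\xi)=\min\{\theta,\ q/\theta\}\,\mathbf 1\{\xi/\varepsilon\le\theta/12\}.$$

## 3 A damped accelerated forward-backward method

The method forms its query as if the next answer were to satisfy $q=\theta_k^2$. It then scales down the update if the relative error is larger than planned. It rejects the answer if the absolute error is too large.

### 3.1 Algorithm

> **Algorithm 1.**
>
> **Input:** $x_0\in\mathbb R^d$, and numbers $\theta_k\in(0,1]$, each chosen before call $k$.
>
> **Initialization:** $z_0=x_0$, $A_0=0$.
>
> **Run:** For $k=0,1,\dots$:
>
> 1. Let $a_k>0$ solve $\chi a_k^2=\theta_k^2(1+\mu A_k)(A_k+a_k)$.
> 2. Query $y_k=(A_kx_k+a_kz_k)/(A_k+a_k)$. Receive $(\tilde x_k,v_k)$ and its quality $(\eta_k,\xi_k)$.
> 3. Set $\gamma_k=w_{\theta_k}(\eta_k,\xi_k)/\theta_k\in[0,1]$. If $\gamma_k=0$, leave $A_k,x_k,z_k$ unchanged. Otherwise set
> $$\begin{aligned}A_{k+1}&=A_k+\gamma_ka_k,\\ x_{k+1}&=x_k+\tfrac{\gamma_k(A_k+a_k)}{A_{k+1}}(\tilde x_k-x_k),\\ z_{k+1}&=z_k+\tfrac{\gamma_ka_k}{1+\mu A_{k+1}}\big(\mu(\tilde x_k-z_k)-v_k-f'(y_k)\big).\end{aligned}$$

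**Theorem 3.1.** *Let $\Phi_k=A_k(F(x_k)-F_\star)+\frac{1+\mu A_k}2\|z_k-x_\star\|^2$, with $0\cdot\infty=0$. In both settings,*
$$\Phi_{k+1}\le\Phi_k+\tfrac12\gamma_k(A_k+a_k)\xi_k .$$

We prove this in Section 3.2, after deriving the resulting rates.

**Corollary 3.2.** *Let $S_N=\sum_{k<N}w_{\theta_k}(\eta_k,\xi_k)$.*

- *In (C), if $S_N\ge2$, then $F(x_N)-F_\star\le\varepsilon\,(2/S_N^2+S_N/6)$. The term $S_N/6$ can be omitted if all $\xi_k$ vanish.*
- *In (S), $\|z_N-x_\star\|\le\sqrt2\,e^{-S_N/4}\|x_0-x_\star\|$.*

*Proof.* The equation defining $a_k$ gives
$$\sqrt{\chi A_{k+1}}-\sqrt{\chi A_k}\ge\frac{\sqrt\chi\,\gamma_ka_k}{2\sqrt{A_k+a_k}}=\frac{\gamma_k\theta_k}2\sqrt{1+\mu A_k}.\tag{2}$$

In (C), this yields $\sqrt{\chi A_N}\ge S_N/2\ge1$, so $\Phi_0/A_N\le2\varepsilon/S_N^2$. For $k<N$, the same equation gives
$$\sqrt{\chi(A_k+a_k)}\le\sqrt{\chi A_k}+\theta_k\le2\sqrt{\chi A_N}.$$
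After division by $A_N$, the error terms of Theorem 3.1 thus sum to at most $2\sum_k\gamma_k\xi_k\le\varepsilon S_N/6$.

In (S), put $r_k=\sqrt{\mu A_k}$. By (2) and $\sqrt{1+r^2}\ge(1+r)/\sqrt2$,
$$1+r_{k+1}\ge(1+r_k)(1+\gamma_k\theta_k/3)\ge(1+r_k)e^{\gamma_k\theta_k/4}.$$
Finally, $\Phi_N\le\Phi_0$ gives $\|z_N-x_\star\|\le\sqrt2\,\|x_0-x_\star\|/(1+r_N)$. ∎

### 3.2 Proof of Theorem 3.1

Assume $\gamma_k>0$. We drop the index $k$ and put $m=1+\mu A$. Apply Lemma 2.2 twice:

- at $u=x_\star$, with weight $\gamma a$;
- at $u=x$, with weight $\gamma A$, discarding the term in $\mu$.

Since $a(x_\star-y)+A(x-y)=a(x_\star-z)$, the sum reads
$$\begin{aligned}&\gamma(A+a)(F(\tilde x)-F_\star)+\tfrac{\gamma a\mu}2\|\tilde x-x_\star\|^2+\gamma a\langle G,x_\star-z\rangle+\tfrac{\gamma(A+a)\eta}2\|G\|^2\\&\qquad\le\gamma A(F(x)-F_\star)+\tfrac12\gamma(A+a)\xi .\end{aligned}$$
We have $\eta\ge\gamma\theta^2/\chi$, hence $\gamma(A+a)\eta\ge\gamma^2a^2/m$. With $z'=z-\gamma aG/m$, the two terms containing $G$ therefore add up to at least $\frac m2\|z'-x_\star\|^2-\frac m2\|z-x_\star\|^2$.

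Add $(1-\gamma)A(F(x)-F_\star)$ to both sides. The claim follows from convexity of $F$ and of the squared norm, because
$$A_{k+1}x_{k+1}=(1-\gamma)Ax+\gamma(A+a)\tilde x,\qquad(1+\mu A_{k+1})z_{k+1}=mz'+\gamma a\mu\tilde x .\qquad∎$$

## 4 A characterization of the attainable guarantees

**Theorem 4.1.** *There is a universal constant $C$ such that, in both settings and for every $w:\mathcal Q\to[0,1]$:*

1. *If $w\le\frac14w_\theta$ for some $\theta\in(0,1]$, then $w$ is attained by a deterministic method.*
2. *If $w$ is attainable, even by a randomized method and only for $f=0$, then $w\le Cw_\theta$ for some $\theta\in(0,1]$.*

The proof is completed in Section 4.4. The first consequence is that (1) and its strongly convex counterpart fail for observed errors, by a polynomial factor.

**Corollary 4.2.** *Let $\eta_{\min}\in[\bar q\lambda,\lambda]$ and $c\in(0,1]$. Let $w=c\sqrt q$ when $\eta\ge\eta_{\min}$ and $\xi=0$, and $w=0$ otherwise. In both settings, $w$ is attainable if $c\le\frac14(\eta_{\min}/\lambda)^{1/4}$, and only if $c\le C(\eta_{\min}/\lambda)^{1/4}$.*

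*Proof.* Put $q_{\min}=\chi\eta_{\min}$. For sufficiency, take $\theta=(q_{\min}\bar q)^{1/4}$. For necessity, multiply the inequalities $c\sqrt{\bar q}\le C\theta$ and $c\sqrt{q_{\min}}\le Cq_{\min}/\theta$. ∎

The second consequence concerns absolute errors.

**Corollary 4.3.** *In (C), let $w$ be attainable, with $w(\eta,\xi)>0$ for one quality with $\xi>0$. Then*
$$\frac1{w(\lambda,0)}\ge\frac{12}C\,\frac{\xi R^2}{\lambda\varepsilon^2}.$$

*Proof.* The parameter given by Theorem 4.1 satisfies $\theta\ge12\xi/\varepsilon$, and $w(\lambda,0)\le C\bar q/\theta$. ∎

For $\xi=\varepsilon/12$, the bound is of order $R^2/(\lambda\varepsilon)$. A guarantee that credits such answers at all, however slightly, credits exact answers only at the unaccelerated rate.

### 4.1 Random directions

For the lower bounds we take $f=0$, $x_0=0$ and $\sigma=0$. Replacing $g$ by $a\,g(c\,\cdot)$, with $a,c>0$, rescales the model and preserves $\bar q$, $\eta/\lambda$ and $\xi/\varepsilon$. We may therefore assume $\lambda=1$ and, in (C), choose $R$ freely. In particular $q=\eta\bar q$ and $\mu\in\{0,\bar q\}$.

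The hard functions are built from $D$ uniformly random orthonormal vectors, called *directions*. A *simulation* interacts with a method and discloses the directions in a fixed order. Its decisions and answers use only disclosed directions and randomness independent of the directions.

**Lemma 4.4.** *Let $\delta>0$. Suppose that at most $M$ vectors are singled out during the interaction, each computed from the information available at the time. If $d$ is large enough in terms of $D$, $M$ and $\delta$, then with probability at least $0.9$ every such vector $u$ satisfies*
$$|\langle e,u\rangle|\le\delta\|u\|$$
*for every direction $e$ that was undisclosed when $u$ was computed.*

*Proof.* Conditionally on the information available, an undisclosed direction is uniform on the unit sphere of a subspace of dimension at least $d-D$. The conditional mean of $\langle e,u\rangle^2$ is thus at most $\|u\|^2/(d-D)$. By Markov's inequality and a union bound, the failure probability is at most $MD/(\delta^2(d-D))$. ∎

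Our simulations give valid answers on this event. To obtain an oracle, we follow the simulation until it first gives an invalid answer, and return exact steps from then on. If a method fails with probability greater than $1/2$ over the random directions, it does so for some fixed choice of them.

### 4.2 A first hard function

The next simulation charges each answer a *cost*, which measures the information it discloses.

**Proposition 4.5.** *Let $\vartheta\in[4\bar q,1]$ and $N\ge1$. In (C), normalize so that $\varepsilon=2\vartheta/3$. There are a random instance $g$ and a simulation of up to $N$ calls with the following properties.*

*Each query is assigned a number $\theta\in[0,\vartheta]$ before the quality is selected. For any $\eta\in[\bar q,1]$, the simulation can then give:*

- *(a) an answer of quality $(\eta,0)$, at cost at most $9\sqrt q$;*
- *(b) if $\theta<\vartheta$, an answer of quality $(\eta,0)$, at cost at most $5(\theta+\eta\vartheta)$;*
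- *(c) if $\eta\le1/2$ and $\theta\ge2\eta\vartheta$, an answer of quality $(\eta,0)$, at cost at most $600q/\theta$;*
- *(d) if $\theta<\vartheta$, an answer of quality $(1,4\vartheta^2)$, at no cost.*

*With probability at least $0.9$, all answers are valid and the output $\hat x$, given after a total cost $\Gamma$, satisfies*
$$g(\hat x)-g(x_\star)>\varepsilon\ \text{ if }\Gamma<\tfrac12\quad\text{in (C)},\qquad\quad\|\hat x-x_\star\|\ge\tfrac15\,4^{-\Gamma}\|x_\star\|\quad\text{in (S)}.$$

*Proof.*

**The function.** Put $n=\lceil\bar q^{-2}\rceil$, $\rho^2=\vartheta/(4\bar q)\ge1$ and $\kappa=\sqrt n/\rho$. For each *stage* $j=1,\dots,N+1$, put
$$T_j=2^{1-j},\qquad B_j=\vartheta T_j,\qquad\Delta_j=T_j/(4n).$$
The directions are $e_{j,i}$ for $0\le i\le n$, in lexicographic order. For any vector $u$, write $u_{j,i}=\langle e_{j,i},u\rangle$. Define the affine functions
$$P_1(u)=1-u_{1,0},\qquad P_j(u)=\kappa u_{j-1,n}-\tfrac14T_{j-1}-u_{j,0}\quad(j\ge2),$$
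and the *walls*
$$W_{j,i}(u)=u_{j,0}-\kappa u_{j,i}-i\Delta_j\quad(1\le i\le n).$$
Let $g=+\infty$ outside the ball $\|u\|\le2\rho$. On this ball, let
$$g(u)=\frac\mu2\|u\|^2+\sum_jB_j\Big(\max\{0,P_j(u)\}+2\max\{0,W_{j,1}(u),\dots,W_{j,n}(u)\}\Big).\tag{3}$$
The term $P_j$ pushes $u_{j,0}$ forward. Each wall opposes this motion unless its own coordinate is also increased.

**The minimizer.** Define $x_\star$, in the span of the directions, by $(x_\star)_{j,0}=T_j$ and $(x_\star)_{j,i}=(T_j-i\Delta_j)/\kappa$ for $i\ge1$. All $P_j$ and all walls vanish there, and
$$\|x_\star\|^2\le(1+\rho^2)\sum_jT_j^2\le\tfrac83\rho^2 .$$
In (C), the last quantity equals $\varepsilon/\bar q=R^2$.

Give the weight $p_j$ to $P_j$ and the weight $\nu_{j,i}$ to $W_{j,i}$, where $p_{N+2}=0$ and
$$\nu_{j,i}=\mu(x_\star)_{j,i}/\kappa+p_{j+1}\mathbf 1\{i=n\},\qquad p_j=\mu T_j+\sum_i\nu_{j,i}.$$
The weighted gradients then sum to $-\mu x_\star$. Moreover $p_j\le p_{j+1}+2\mu\rho^2T_j$, so
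$$0\le\sum_i\nu_{j,i}\le p_j\le4\mu\rho^2T_j\le B_j .$$
The weights are thus admissible, and $0\in\partial g(x_\star)$.

**The state.** In state $(j,i)$, the directions up to $e_{j,i}$ are disclosed. The initial state is $(1,0)$. An answer discloses $b$ further directions, and its cost is $b/n$. If $i+b\ge n/2$ after the answer, we move to state $(j+1,0)$ at no further cost.

Every query is therefore made with $i<n/2$. All answers will have $b\le9n\sqrt q\le0.09n$, so that $i+b<n$.

Fix the current stage $j$, and write $T,B,\Delta,e$ for $T_j,B_j,\Delta_j,e_{j,0}$. We will use the identity
$$\eta B\kappa^2=4nqT=16n^2q\Delta .\tag{4}$$
To the query $y$ we assign
$$\theta=\min\big\{\vartheta,\ \max\{0,\ y_{j,0}-i\Delta\}/T\big\}.$$

Let $\Lambda$ be a Lipschitz constant, independent of $d$, for the sum in (3). Choose $\delta$ with
$$(1+\kappa)(2\rho+\Lambda)\delta\le\Delta_{N+1}.$$
We work on the event of Lemma 4.4, applied to the queries, the returned points and the projection of $\hat x$ on the ball.

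For $l<n$, let $g_l\le g$ be obtained from (3) by deleting all pieces that involve directions after $e_{j,l}$. We use three facts.

- **(F1)** Let a returned point $x$ be computed from the directions up to $e_{j,l}$. By the choice of $\delta$, all pieces of later stages are nonpositive at $x$, and $W_{j,l'}(x)\le x_{j,0}-l\Delta$ for $l'>l$.
- **(F2)** If $u_{j,0}\ge0$ and $s\in\partial g_l(u)$, then $s_{j,0}\ge-B$. Indeed, the walls, the quadratic term and the normal cone of the ball contribute nonnegative amounts. Consequently $x=\mathrm{prox}_{\eta g_l}(y)$ satisfies $x_{j,0}\le\max\{0,y_{j,0}+\eta B\}$.
- **(F3)** If $g(x)=g_l(x)$, then $\partial g_l(x)\subseteq\partial g(x)$.

**Answer (a).** Disclose $b=\lfloor9n\sqrt q\rfloor$ directions. Return $x=\mathrm{prox}_{\eta g_{i+b}}(y)$ and $v=(y-x)/\eta$.

The optimality condition gives $x=c(y-\eta s)$. Here $c\in(0,1]$ accounts for the quadratic term and the ball, and $s$ is a subgradient of the piecewise affine part. Thus $\|cy\|\le2\rho+\Lambda$, and $\kappa|cy_{j,l}|\le\Delta$ for $l>i$. The weights of the walls of stage $j$ in $s$ sum to at most $2B$. Hence
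$$\frac1b\sum_{l=i+1}^{i+b}W_{j,l}(x)\ge x_{j,0}-\Big(i+\frac{b+1}2\Big)\Delta-\Delta-\frac{2\eta B\kappa^2}b .$$
Since $n\sqrt q\ge4$, we have $b\ge8n\sqrt q+3$, so $b(b-3)\ge64n^2q$. By (4), the right-hand side is then at least $x_{j,0}-(i+b)\Delta$.

By (F1), no deleted wall of stage $j$ exceeds this average. Therefore $g(x)=g_{i+b}(x)$, and (F3) gives $x=\mathrm{prox}_{\eta g}(y)$. The answer has quality $(\eta,0)$.

**Answer (b).** Put $b=\lceil4n(\theta+\eta\vartheta)\rceil$. This is at most $5n(\theta+\eta\vartheta)$, because $n\eta\vartheta\ge1$. If $b>9n\sqrt q$, use (a) instead.

Otherwise, disclose $b$ directions and return $x=\mathrm{prox}_{\eta g_{i+b}}(y)$ and $v=(y-x)/\eta$. Since $\theta<\vartheta$, we have $y_{j,0}\le i\Delta+\theta T$. Then (F2) gives $x_{j,0}\le(i+b)\Delta$. By (F1), all deleted pieces are nonpositive at $x$, so again $x=\mathrm{prox}_{\eta g}(y)$.

**Answer (c).** If $\theta<65\sqrt q$, use (a), whose cost is then at most $585q/\theta$. Otherwise put $b=\lceil128nq/\theta\rceil$. Since $nq\ge1$,
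$$\frac bn\le\frac{129q}\theta\le\min\Big\{\frac\theta{32},\ 2\sqrt q\Big\}.$$

The idea is to step back along $e$. This lowers all walls at once, and the decrease pays for a long vector $v$ involving only $b$ new directions.

Let $\tilde g$ be $g_i$ with the extra piece $\widetilde W(u)=u_{j,0}-i\Delta$ inserted among the walls of stage $j$. Put $\alpha=\theta T/2\le B/2$. Before disclosing anything, compute
$$x=\mathrm{prox}_{\eta\tilde g}(y-\alpha e),\qquad\tilde v=(y-\alpha e-x)/\eta\in\partial\tilde g(x).$$
We claim that $\tilde v_{j,0}\ge B$. There are two cases.

- If $x_{j,0}>i\Delta$, then $\widetilde W(x)>0$. The wall term contributes exactly $2B$ to $\tilde v_{j,0}$, and the other terms contribute at least $-B$, as in (F2).
- If $x_{j,0}\le i\Delta$, then $\eta\tilde v_{j,0}\ge\theta T-\alpha=\alpha\ge\eta B$.

Write $\tilde v-\mu x$ as a weighted sum of gradients of active pieces, plus a normal vector to the ball. Let $\nu\in[0,2B]$ be the weight of $\widetilde W$. These weights define an affine minorant of $\tilde g_\mu$ that is tight at $x$.

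Now disclose $b$ directions. In this minorant, replace $\widetilde W$ by the average of $W_{j,i+1},\dots,W_{j,i+b}$. The result is an affine minorant $\ell$ of $g_\mu$ with slope $v-\mu x$, where
$$v=\tilde v+h,\qquad h=-\frac{\nu\kappa}b\sum_{l=i+1}^{i+b}e_{j,l}.$$
We return $(x,v)$. By (F1), $g(x)\le\tilde g(x)$. Also $\kappa|x_{j,l}|\le\Delta$ for $l>i$. Therefore
$$\mathrm{gap}(x,v)\le\tilde g_\mu(x)-\ell(x)\le\nu\Big(1+\frac{b+1}2\Big)\Delta\le BT\,\frac bn .$$

Since $y-x=\eta\tilde v+\alpha e$ and $h\perp e$, the first three terms of (Q) add up to
$$-\frac{\eta(1-\eta)}2\|\tilde v\|^2-(1-\eta)\alpha\tilde v_{j,0}+\frac{\alpha^2}2+\frac\eta2\|h\|^2\le-\frac{\alpha B}4+\frac{2\eta B^2\kappa^2}b .$$
By (4) and $1+\mu\le2$, the left-hand side of (Q) is at most
$$BT\Big(-\frac\theta8+\frac{8qn}b+\frac{2b}n\Big)\le BT\Big(-\frac\theta8+\frac\theta{16}+\frac\theta{16}\Big)=0 .$$
The answer has quality $(\eta,0)$.

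**Answer (d).** Disclose nothing. Return $x=\mathrm{prox}_{g_i}(y-2Be)$ and $v=y-2Be-x$. Since $y_{j,0}\le i\Delta+B$, (F2) gives $x_{j,0}\le i\Delta$. By (F1) and (F3), $v\in\partial g(x)$. For $\eta=1$, the left-hand side of (Q) equals $\frac12\|x-y+v\|^2=2B^2\le2\vartheta^2$.

**The output.** In (C), suppose $\Gamma<1/2$. The first stage is then unfinished, so $e_{1,n}$ is undisclosed. We may assume that $\hat x$ lies in the ball. Since $g(x_\star)=0$,
$$g(\hat x)-g(x_\star)\ge\vartheta\big(P_1(\hat x)+W_{1,n}(\hat x)\big)\ge\vartheta\big(\tfrac34-\Delta_1\big)>\tfrac23\vartheta=\varepsilon .$$

In (S), each finished stage has cost at least $1/2$. The current stage $j$ thus has $T_j\ge4^{-\Gamma}$, and more than $n/2$ of its directions are undisclosed. Along each of them, $x_\star$ has coordinate at least $3T_j/(4\kappa)$, while the projection of $\hat x$ on the ball has coordinate at most $T_j/(4\kappa)$. Projection does not increase the distance to $x_\star$, so
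$$\|\hat x-x_\star\|^2\ge\frac n2\cdot\frac{T_j^2}{4\kappa^2}=\frac{\rho^2T_j^2}8\ge\frac{T_j^2}{25}\|x_\star\|^2 .\qquad∎$$

### 4.3 A second hard function

Answer (c) needs a substantial relative error. The next construction shows that absolute errors also prevent a method from profiting from exact answers.

**Proposition 4.6.** *In (C), normalize so that $R=1$, that is, $\varepsilon=\bar q$. Let $N\ge1$ and $\xi>0$, and suppose that $n=\lfloor\xi/(480\varepsilon^2)\rfloor\ge3$. There are a random instance and a simulation of up to $N$ calls that gives each query either an exact answer or an answer of quality $(1,\xi)$.*

*If the interaction stops after at most $n-3$ answers of the first kind, then with probability at least $0.9$ all answers are valid and $g(\hat x)-g(x_\star)>\varepsilon$.*

*Proof.* Take directions $e_1,\dots,e_n$ and write $u_l=\langle e_l,u\rangle$. Put $M^2=\xi/30$, $H=\frac54M^2$, and
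$$\ell_1(u)=Mu_1,\qquad\ell_l(u)=M\big(u_l-\tfrac12u_{l-1}\big)\quad(2\le l\le n).$$
Let $g_i=\max_{l\le i}\ell_l$ on the unit ball and $g_i=+\infty$ elsewhere. The instance is $g=g_n$. Evaluating it at $-\sum_le_l/\sqrt n$ gives
$$g(x_\star)\le-M/(2\sqrt n)\le-2\varepsilon .$$

Let $\bar y$ be the projection of the query $y$ on the ball. Each $\ell_l$ has a gradient of norm at most $\sqrt H$. Every point $\mathrm{prox}_{g_i}(y)$ is thus the projection of $y-s$ for some $\|s\|\le\sqrt H$. Consequently each $\ell_l$ changes by at most $H$ between this point and $\bar y$.

Apply Lemma 4.4 to the points $\bar y$ and to the output, with $2M\delta\le\min\{H/2,\varepsilon\}$. Initially $e_1$ is disclosed. When $e_1,\dots,e_i$ are disclosed, put $h=-M\bar y_i/2$. Then
$$|\ell_{i+1}(\bar y)-h|\le H/2,\qquad|\ell_l(\bar y)|\le H/2\quad(l\ge i+2).$$

*Case $h\ge3H$.* Disclose $e_{i+1}$ and return $x=\mathrm{prox}_{g_{i+1}}(y)$ and $v=y-x$. For $l\ge i+2$ we have $\ell_{i+1}(x)\ge3H/2\ge\ell_l(x)$. Thus $g(x)=g_{i+1}(x)$, and the answer is exact.

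*Case $h<3H$.* Disclose nothing and return $x=\mathrm{prox}_{g_i}(y)$ and $v=y-x$. We have
$$\sum_{l\le i}2^{l-i}\ell_l(\bar y)=M\bar y_i>-6H .$$
The weights sum to at least $1$, so $g_i(\bar y)\ge-6H$ and $g_i(x)\ge-7H$. On the other hand, $\ell_l(x)\le9H/2$ for all $l>i$. Hence
$$\mathrm{gap}(x,v)\le g(x)-g_i(x)\le23H/2\le\xi/2,$$
and the answer has quality $(1,\xi)$.

After at most $n-3$ answers of the first kind, $e_{n-1}$ and $e_n$ are still undisclosed. If $\hat x$ lies in the ball, then $g(\hat x)\ge\ell_n(\hat x)\ge-\frac32M\delta>-\varepsilon$. Otherwise $g(\hat x)=+\infty$. ∎

### 4.4 Proof of Theorem 4.1

For part 1, run Algorithm 1 with $\theta_k=\theta$ and apply Corollary 3.2. In (S), output $z_N$. In (C), keep as output the first $x_N$ with $S_N\ge2$. This occurs no later than $N_1$. At that time $S_N\le3$, so the error is at most $\varepsilon$.

For part 2, let $w$ be attainable and not identically zero.

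**Step 1: cheap answers contradict attainability.** Fix one or two qualities at which $w>0$. Suppose that the simulation of Proposition 4.5 can answer every query with one of them, at a cost of at most one fifth of its value of $w$.

Then $N_t$ has a deterministic upper bound, which we take as $N$. The total cost at time $N_t$ is at most $(t+1)/5$. In (C), we take $t=1$ and obtain $\Gamma\le2/5$. In (S), we take $t$ so large that $\frac154^{-(t+1)/5}>Ke^{-t}$. In both settings the method fails with probability at least $0.9$, a contradiction.

Applying this to answer (a) alone shows that
$$w\le45\sqrt q\quad\text{on }\mathcal Q.\tag{5}$$

**Step 2: an inequality between two qualities.** Let $\vartheta\in[4\bar q,1]$. Suppose that some quality $(\eta_1,\xi_1)$, with value $w_1>0$, satisfies
$$w_1\ge50\vartheta\qquad\text{or}\qquad\xi_1/\varepsilon\ge6\vartheta .\tag{6}$$
We claim that every quality $(\eta_2,\xi_2)$, with value $w_2$ and $q_2=\eta_2\bar q$, satisfies
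$$w_2\le3000\,q_2/\vartheta .\tag{7}$$
We may assume $w_2>0$. There are three cases.

*Case $\eta_2\le1/2$.* Use Proposition 4.5, and answer queries with $\theta<\vartheta$ with the first quality. Under the first alternative in (6), answer (b) does so at cost at most $10\vartheta\le w_1/5$. Under the second, answer (d) does so at no cost, since $4\vartheta^2=6\vartheta\varepsilon\le\xi_1$.

Answer queries with $\theta=\vartheta$ with the second quality, using (c). The cost is at most $600q_2/\vartheta$. By Step 1, this bound exceeds $w_2/5$, which proves (7).

*Case $\eta_2>1/2$ and $w_1\ge50\vartheta$.* By (5), $\vartheta\le\sqrt{\bar q}$. Hence $w_2\le45\sqrt{\bar q}\le45\bar q/\vartheta\le90q_2/\vartheta$.

*Case $\eta_2>1/2$ and $\xi_1/\varepsilon\ge6\vartheta$.* This occurs only in (C). Use Proposition 4.6 with $\xi=\xi_1$. Report the second quality for exact answers and the first quality for the others. Then $N_1$ is bounded, and at most $\lceil1/w_2\rceil$ exact answers are given by that time.

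Attainability therefore forces $n\le\lceil1/w_2\rceil+2$. It follows that $\xi_1/(480\varepsilon^2)\le5/w_2$. Since $\varepsilon=\bar q$,
$$w_2\le2400\,\bar q\,\varepsilon/\xi_1\le800\,q_2/\vartheta .$$

**Step 3: choice of the parameter.** Let
$$\vartheta_*=\sup\Big\{\max\Big\{\frac{w(\eta,\xi)}{50},\ \frac{\xi}{6\varepsilon}\Big\}:\ w(\eta,\xi)>0\Big\},\qquad\theta_*=72\,\vartheta_* .$$
By (5), $\bar q\le10^{-4}$ and $\xi/\varepsilon\le1/12$, we have $0<\theta_*\le1$. By construction, $w\le\theta_*$, and $w$ vanishes when $\xi/\varepsilon>\theta_*/12$.

If $\vartheta_*>4\bar q$, letting $\vartheta\uparrow\vartheta_*$ in (7) gives $w\le3000q/\vartheta_*$. If $\vartheta_*\le4\bar q$, the same bound follows from
$$w\le50\vartheta_*\le800\bar q^2/\vartheta_*\le800q/\vartheta_* .$$
Thus $w\le Cw_{\theta_*}$ with $C=72\cdot3000$. ∎

**Remark 4.7.** In both simulations, (Q) is verified through an upper estimate of $g(x)$ and an affine minorant of $g_\mu$. Both depend only on disclosed directions, so the lower bounds persist if the method also receives these certificates.

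The answers constructed for (c) are not exact proximal steps of a shorter length. We make no claim about the narrower oracle that can only shorten exact steps.

## 5 Random relative errors

The polynomial losses above come from errors that react to the queries. We now let $\xi_k=0$, and let $(\eta_k)$ be an arbitrary random process in $[\bar q\lambda,\lambda]$. Its law is known. The process does not depend on the instance, the queries or the randomness of the method. The oracle must deliver quality $(\eta_k,0)$ at call $k$.

The right substitute for $\sqrt{\chi\eta_k}$ is
$$\pi_k=\max_{0<\theta\le1}\ \mathbb E\big[w_\theta(\eta_k,0)\ \big|\ \eta_0,\dots,\eta_{k-1}\big].$$
The maximum is attained in $[\bar q,1]$. If $\eta_k$ is determined by the past, then $\pi_k=\sqrt{\chi\eta_k}$.

**Theorem 5.1.** *Let $N\ge1$ and $\Pi>0$.*

1. *Suppose that $\sum_{k<N}\pi_k\ge\Pi\ge8$ almost surely. Run Algorithm 1 with $\theta_k$ the smallest maximizer in the definition of $\pi_k$. With probability at least $0.9$,*
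$$F(x_N)-F_\star\le\varepsilon\quad\text{in (C)},\qquad\|z_N-x_\star\|\le\sqrt2\,e^{-\Pi/16}\|x_0-x_\star\|\quad\text{in (S)}.$$
2. *Suppose that $\mathbb E\sum_{k<N}\pi_k\le\Pi$, and in (C) that $\Pi\le1/5000$. For every method, there are an instance and an oracle such that, with probability greater than $1/2$,*
$$F(\hat x_N)-F_\star>\varepsilon\quad\text{in (C)},\qquad\|\hat x_N-x_\star\|\ge\tfrac15\,4^{-2500\,\Pi}\|x_0-x_\star\|\quad\text{in (S)}.$$

*Proof.* For part 1, note that $e^{-s}\le1-0.6s$ on $[0,1]$. Hence $\exp\big(0.6\sum_{k<N}\pi_k-S_N\big)$ is a supermartingale in $N$, and
$$\mathbb P(S_N<\Pi/4)\le e^{-0.35\Pi}<0.1 .$$
Corollary 3.2 gives the claim.

For part 2, normalize as in Section 4.1. Use Proposition 4.5 with $\vartheta=\sqrt{\bar q}$, so that $\eta\vartheta=q/\vartheta=w_\vartheta(\eta,0)$. Choose the answer as follows.

- If $\eta>1/2$, use (a). The cost is at most $9\sqrt q\le15q/\vartheta$.
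- If $\eta\le1/2$ and $\theta<2\eta\vartheta$, use (b). The cost is at most $15q/\vartheta$.
- If $\eta\le1/2$ and $2\eta\vartheta\le\theta<\sqrt q$, use (b). The cost is at most $5\theta+5q/\vartheta$.
- Otherwise use (c). The cost is at most $600q/\theta$, and $\theta\ge\sqrt q$.

In every case the cost is at most $600\,w_\theta(\eta,0)+15\,w_\vartheta(\eta,0)$, with the convention $w_0=0$.

The number $\theta$ is fixed before $\eta_k$ is drawn. The expected cost of call $k$ is therefore at most $615\,\mathbb E\pi_k$. By Markov's inequality, $\Gamma<2500\,\Pi$ with probability at least $3/4$. Intersecting with the event of Proposition 4.5 completes the proof. ∎

For independent and identically distributed errors, $\pi_k=\pi$ is constant. The optimal number of calls in (C) is then of order $1/\pi$, and the optimal rate in (S) is $e^{-\Theta(\pi N)}$. If the sequence were known in advance, $\pi$ would be replaced by $\mathbb E\sqrt q$. The next statement compares the two.

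**Corollary 5.2.** *Let $J=\lfloor\log_4(1/\bar q)\rfloor$. Every law on $[\bar q\lambda,\lambda]$ satisfies $\pi\le\mathbb E\sqrt q\le2(J+1)\pi$. Some law satisfies $\mathbb E\sqrt q\ge J\pi/4$.*

*Proof.* We always have $w_\theta\le\sqrt q$. For each $q$, one of the numbers $\theta=2^{-j}\sqrt{\bar q}$, $0\le j\le J$, gives $w_\theta\ge\sqrt q/2$. Summing over these numbers and taking expectations proves the upper bound.

For the last claim, give $\eta=4^{-j}\lambda$ the probability $2^j/Z$ for $1\le j\le J$, where $Z=\sum_{j=1}^J2^j$. Then $\mathbb E\sqrt q=J\sqrt{\bar q}/Z$. For any $\theta$, put $r=\theta/\sqrt{\bar q}$. Then
$$\mathbb E\,w_\theta(\eta,0)=\frac{\sqrt{\bar q}}Z\sum_{j=1}^J\min\Big\{2^jr,\ \frac1{2^jr}\Big\}\le\frac{4\sqrt{\bar q}}Z .\qquad∎$$

## 6 Conclusion

At a fixed step size and over the range of errors of Section 2.2, every additive guarantee is matched, up to a universal constant, by Algorithm 1 with one fixed parameter. The need to anticipate the accuracy of the inner solver is therefore a property of the oracle model. When relative errors react to the queries, not knowing them costs a polynomial factor. When they are random and do not react, the progress of a call is measured by the predictable quantity $\pi_k$.

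We have not characterized non-additive guarantees against reactive errors. Also left open are random absolute errors, linear rates with decreasing absolute errors, and methods that vary the step size.
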